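# On the Interpretation of Coefficients in the Linear Support Vector Machine

Claude

*Autonomous unpublished manuscript*

## Abstract

Tests for the coefficients of a linear support vector machine (SVM) are informative only if those coefficients reflect the effects of the variables on the outcome. They are known to do so, up to a common factor, when the features are elliptically distributed. The paper proves the converse. Among all feature distributions with a finite non-singular covariance matrix, whether continuous, discrete or mixed, only the elliptical ones make the SVM reproduce the coefficient ratios of every logistic model. The same holds for the probit model. For any other distribution there are a logistic model and a linear recoding of the features under which the SVM puts all its weight on a noise variable. Exact characterisations are also given for the linear in probability model and for the convolution-smoothed SVM. The distortion is nevertheless small for smooth designs with well separated classes. It is of order $R^4$, where $R$ is the Bayes error, and in general a Wald test for a noise variable keeps its level if and only if $nR^7\to0$.

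**Keywords:** support vector machines, model misspecification, elliptical distributions, linearity condition, convolution smoothing

## 1. Introduction

The linear support vector machine (Cortes and Vapnik, 1995) now has much of the apparatus of a regression method. Koo et al. (2008) obtained a Bahadur representation for its coefficients. Wang et al. (2019) and Rybak et al. (2025) smoothed the hinge loss to accommodate a growing number of variables, and Zhou et al. (2026) treated sparse high-dimensional problems. All this inference is centred at the minimiser of the population hinge loss. A small p-value therefore shows that a variable enters that minimiser. Whether it shows that the variable affects the outcome is a separate question.

Rybak et al. (2025, Section 9) take up the question. They argue that the linear SVM has the linear in probability model as its implicit model, so that a ratio of two coefficients measures the relative effect of two variables, and they connect this ratio to its logistic counterpart. We show that such a reading is exact only for a special class of feature distributions, and we identify the class.

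Sufficient conditions have a long history. Brillinger (1983), Ruud (1983) and Li and Duan (1989) showed that a misspecified regression recovers the true slope up to a scalar when the features have a linear conditional mean given the true index. Li et al. (2011) used this linearity condition for the hinge loss. The closest work is that of Chang et al. (2026), who prove under the same condition that the SVM is consistent for the direction of the slope in a binary choice model, unless the classes are severely imbalanced. On the negative side, Long and Servedio (2010) and Ben-David et al. (2012) constructed particular distributions on which convex surrogate losses fail. These results leave open what happens for a given design and a given model. A design might violate the linearity condition and still suit the SVM under every logistic model.

Our main result excludes this possibility. For a single fixed link, such as the logistic or the probit, the linearity condition is necessary as well as sufficient. No density, smoothness or support condition is imposed on the features. To our knowledge this is the first converse of its kind for the SVM. We also prove converses for the convolution-smoothed SVM and for logistic regression. The latter shows that Ruud's condition cannot be weakened when a logit is fitted to probit data.

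Exact agreement is thus exceptional, but approximate agreement is not. For well separated classes we find the leading term of the error in the coefficient ratios. It is of fourth order in the Bayes error, and it determines the sample size beyond which SVM significance tests report effects that are not there.

Section 2 fixes notation. Section 3 recalls the sufficient condition and gives a formula that recovers the probability model from the SVM. The characterisations are in Section 4, and Section 5 concerns Wald-type inference. Section 6 discusses interpretation and what remains open. The proofs are in the appendices.

## 2. Notation

The features are $X\in\mathbb R^p$ and the outcome is $Y\in\{-1,1\}$. The law of $X$ is called the design. We write $\mathring X\triangleq(1,X^T)^T$, and likewise for other vectors, and $X_{-j}$ is $X$ without its $j$th entry. The Euclidean norm is $\|\cdot\|$, the indicator function is $\mathbb 1\{\cdot\}$, and $\Phi$ is the standard normal distribution function. The letter $C$ stands for a positive constant that need not be the same at each occurrence, and $a\lesssim b$ means $a\le Cb$.

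To standardise $X$ is to transform it affinely to have mean zero and identity covariance. The design is *elliptical* if the standardised law is invariant under orthogonal transformations. A unit vector $\omega$ is *separating* if
$$\mathbb P(\omega^TX=\omega^TX',\ X\ne X')=0,$$
where $X'$ is an independent copy of $X$. If $X$ has a density, every direction is separating. For any design almost every direction is separating, by Fubini's theorem.

## 3. The Linear SVM under a Probability Model

Suppose that
$$\pi(x)\triangleq\mathbb P(Y=1\mid X=x)=G(\mathring x^T\gamma),\qquad\gamma=(\alpha,\beta)\in\mathbb R\times\mathbb R^p.\tag{1}$$
The population SVM minimises
$$L(\theta)\triangleq\mathbb E(1-Y\mathring X^T\theta)_+,\qquad\theta=(b,w)\in\mathbb R\times\mathbb R^p.\tag{2}$$
We identify $\theta$ with the affine function $f=\mathring X^T\theta$ and also write $L(f)$.

**Assumption 1** *The dimension is $p\ge2$, and $X$ has a finite non-singular covariance matrix.*

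**Assumption 2** *The link $G$ is a distribution function with a finite fourth moment and $G'>0$. For some $\epsilon>0$ it has a bounded holomorphic extension to $\{z\in\mathbb C:|\mathrm{Im}\,z|<\epsilon(1+|\mathrm{Re}\,z|)\}$.*

Assumption 2 holds for the logistic and probit links, and for Student links with more than four degrees of freedom. The linear in probability model has $G(v)=(1+v)/2$ and is treated separately. For that model $X$ is bounded, and $\gamma$ is restricted so that $0<\pi<1$ on the support. In either case $L$ is convex and coercive, so minimisers exist.

We say that the SVM *preserves* a subspace $\mathcal E\subset\mathbb R^p$ if, whenever $\beta\in\mathcal E$, at least one minimiser of (2) has $w\in\mathcal E$. It *preserves ratios* if it preserves every line through the origin. The definition tolerates non-uniqueness and the degenerate solution $w=0$, which makes the necessity statements below stronger. Preservation of ratios is unaffected by invertible affine transformations of $X$.

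### 3.1 Existing Results

Let $Z$ hold the coordinates of the orthogonal projection of $X$ on $\mathcal E$. The *linearity condition* for $\mathcal E$ is that
$$\mathbb E(X\mid Z)\ \text{ is an affine function of }Z.\tag{3}$$
If $\beta\in\mathcal E$, then $Y$ and $X$ are conditionally independent given $Z$, and Jensen's inequality gives
$$L(f)\ge L\{\mathbb E(f\mid Z)\}.\tag{4}$$
Under (3) the function on the right is affine, so $\mathcal E$ is preserved. This is the argument of Li and Duan (1989), and it applies to any convex loss. Elliptical designs satisfy (3) for every subspace.

Over all measurable functions the hinge loss is minimised by $\mathrm{sgn}(\pi-1/2)$ (Lin, 2002). The argument of Rybak et al. (2025, Section 9) starts from this fact and minimises over the signs of affine functions. The SVM, however, minimises over the affine functions themselves, and the two problems generally have different solutions.

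### 3.2 An Inversion Formula

If $\mathbb P(|f|=1)=0$, then $L$ is differentiable at $\theta$, with
$$\nabla L(\theta)=-\mathbb E(\mathring Xr),\qquad r\triangleq\pi\,\mathbb 1\{f<1\}-(1-\pi)\,\mathbb 1\{f>-1\}.\tag{5}$$
Put $W\triangleq1+\mathbb 1\{|f|<1\}$, and let $\tilde y$ equal $0$, $1/2$ or $1$ according as $f<-1$, $|f|<1$ or $f>1$. Then $r=W(\pi-\tilde y)$. It is useful to read the stationarity condition as an equation for the model, with the SVM given.

**Lemma 3 (Inversion)** *Under Assumptions 1 and 2, suppose that $\mathbb P(|f|=1)=0$ and that $\mathbb E(\mathbb 1\{|f|<1\}\mathring X\mathring X^T)$ is non-singular. Then $f$ is a population SVM under exactly one model (1), namely the solution of*
$$\mathbb E\big[W\{G(\mathring X^T\gamma)-\tilde y\}\mathring X\big]=0.\tag{6}$$
*For the linear link, an $f$ with $\mathbb P(|f|=1)=0$ is a population SVM under an admissible $\gamma$ if and only if*
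$$\gamma=\{\mathbb E(W\mathring X\mathring X^T)\}^{-1}\,\mathbb E\big[\mathrm{sgn}(f)\mathbb 1\{|f|>1\}\mathring X\big].\tag{7}$$
*Both statements also hold for $p=1$.*

The true coefficients are thus obtained by regressing a three-level step function of $f$ on $X$.

For example, let $X$ be uniform on $[-1,1]^2$ and $f=(X_1+\epsilon X_2)/(1-\epsilon)$. The set $\{f>1\}$ is a triangle of probability $\epsilon/2$ with centroid $(1-2\epsilon/3,\,1/3)$, and $\{f<-1\}$ is its reflection through the origin. Formula (7) gives $\alpha=0$ and $\beta=\epsilon(3/2,\,1/2)^T+O(\epsilon^2)$. As $\epsilon\to0$, the true ratio $\beta_2/\beta_1$ tends to $1/3$, while the SVM ratio $w_2/w_1=\epsilon$ tends to zero.

## 4. Characterisation of the Designs

### 4.1 Ratios of Coefficients

The first theorem concerns a single direction.

**Theorem 4 (Necessity of linearity)** *Under Assumptions 1 and 2, let $\omega$ be separating. The SVM preserves the line $\mathbb R\omega$ if and only if $\mathbb E(X\mid\omega^TX)$ is an affine function of $\omega^TX$.*

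Letting the direction vary gives the main result.

**Theorem 5 (Characterisation)** *Under Assumptions 1 and 2, the SVM preserves ratios if and only if the design is elliptical.*

Ratios are therefore not preserved if one of the features is binary, or if the features are independent and not all Gaussian. Finite variance cannot be dropped, since non-elliptical symmetric stable laws of index greater than one have linear regressions in every direction (Kanter, 1972).

**Corollary 6 (Spurious effects)** *Under Assumptions 1 and 2, suppose that the design is not elliptical. The parameters $\gamma$ with $\beta\ne0$ for which no minimiser of (2) has $w\in\mathbb R\beta$ form a non-empty open set. For any such $\gamma$ and any minimiser $f$, there is an invertible linear recoding of the features after which $\pi$ depends only on the first feature and $f$ only on the second.*

If the minimiser is unique, a consistent test of $w_2=0$ then declares a noise variable significant with probability tending to one. The simulations of Rybak et al. (2025) could not reveal this. They use Gaussian classes with a common covariance matrix, for which (3) holds along the discriminant direction.

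The proof of Theorem 4 has three stages. Write $U=\omega^TX$, and let $m(U)$ be the regression of another feature on $U$.

1. By Lemma 3 the two margins of the SVM can be moved independently. If the line is preserved and $m$ is not affine, this forces the quantile function of $U$ to be analytic.
2. Shrinking the margin to a point shows that $\varphi^3m''$ is constant, where $\varphi$ is the density of $U$. Hence $m$ is strictly convex or strictly concave.
3. Sending one margin to the end of the support rules this out.

A global step such as the third is needed. If $U$ had Lebesgue measure as its law and $G$ were symmetric, every SVM residual would be orthogonal to $m(u)=u^2$.

### 4.2 The Linear in Probability Model

For the linear link with weak effects, only the outer part of the design matters. Let $e$ be the residual from the population least squares regression of $X$ on $\mathring Z$.

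**Theorem 7 (Linear in probability model)** *Let $X$ be bounded and have a density, and let $p\ge2$.*

*(a) For a non-zero subspace $\mathcal E$, the following are equivalent.*

- *(i) For some $\delta>0$, every model with $\|\gamma\|<\delta$ and $\beta\in\mathcal E$ has a population SVM with $w\in\mathcal E$.*
- *(ii) For some $s>0$, $\mathbb E(e\mid Z)=0$ almost surely on every half-space $\{\eta^T\mathring Z>0\}$ of probability less than $s$.*

*(b) There is a $\delta>0$ such that every model with $\|\gamma\|<\delta$ has a population SVM with $w\in\mathbb R\beta$ if and only if the standardised design is orthogonally invariant outside some centred ball whose complement has positive probability.*

In particular, the SVM and the linear in probability model can share all their coefficient ratios only if the convex hull of the support is an ellipsoid.

### 4.3 The Convolution-smoothed SVM

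With a Gaussian kernel and bandwidth $h$, convolution smoothing replaces the residual in (5) by
$$r=\pi\,\Phi\{(1-f)/h\}-(1-\pi)\,\Phi\{(1+f)/h\}.\tag{8}$$
Preservation is defined as before, using the population minimiser of the loss in question.

**Theorem 8 (Smooth losses)** *Suppose that Assumption 1 holds, that $\mathbb E\exp(c\|X\|)<\infty$ for some $c>0$, and that $X$ is bounded when the link is linear. Consider any of the following:*

- *(a) the SVM smoothed with a Gaussian kernel and any fixed $h>0$, under the logistic or linear link;*
- *(b) logistic regression, under the probit or linear link;*
- *(c) least squares, under the logistic or probit link.*

*The fit preserves a subspace if and only if (3) holds for it. In particular, $\beta_j=0$ always implies $w_j=0$ if and only if $\mathbb E(X_j\mid X_{-j})$ is affine, and ratios are preserved if and only if the design is elliptical.*

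No fixed bandwidth therefore removes the restriction on the design.

## 5. Wald-type Inference for Well Separated Classes

We now measure the distortion when the signal is strong. Fix the design, a unit vector $\omega$ and $t\in\mathbb R$, and consider $n$ independent observations from
$$\pi(x)=G\{\rho(\omega^Tx-t)\},\qquad\rho=\rho_n\to\infty,\qquad n/\rho\to\infty.$$
Let the columns of $\Gamma$ be an orthonormal basis of $\omega^\perp$, and put $U=\omega^TX$ and $V=\Gamma^TX$.

**Assumption 9** *The link satisfies $G(-v)=1-G(v)$. The pair $(U,V)$ has a density $g(u,v)$ that is continuous in $u$ at $t$ and satisfies $g(u,v)\le\bar g(v)$, where $\int(1+\|v\|^3)\bar g(v)\,dv<\infty$. The marginal density $\varphi$ of $U$ and the regression $m(u)=\mathbb E(V\mid U=u)$ are three times continuously differentiable near $t$, and $\varphi(t)>0$.*

The Bayes error $R_n=\mathbb E\min(\pi,1-\pi)$ is then asymptotic to a positive multiple of $1/\rho$. Let $\Sigma=\mathrm{cov}(V\mid U=t)$. For $\tau>0$ define
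$$\nu_k(\tau)\triangleq2\int_0^\tau v^k\{2G(v)-1\}\,dv-2\int_\tau^\infty v^k\{1-G(v)\}\,dv.$$
From here on, $\tau$ is the unique zero of the increasing function $\nu_1$. Then $\nu_3(\tau)=\nu_3(\tau)-\tau^2\nu_1(\tau)<0$.

Let $(\hat b,\hat w)$ minimise the unpenalised empirical hinge loss. The error in its coefficient ratios is measured by $\hat\kappa\triangleq\Gamma^T\hat w/\omega^T\hat w$.

**Theorem 10 (Fourth-order bias)** *Under Assumptions 1, 2 and 9,*
$$\hat\kappa=\rho^{-4}B+(n\rho)^{-1/2}\mathcal N_n+o_P\{\rho^{-4}+(n\rho)^{-1/2}\},$$
*where $\mathcal N_n$ converges in distribution to $N(0,\Lambda)$ and*
$$B=\frac{\nu_3(\tau)}{12\,G(\tau)}\Sigma^{-1}\Big\{m'''(t)+3\frac{\varphi'(t)}{\varphi(t)}m''(t)\Big\},\qquad\Lambda=\frac{\int_{-\infty}^\tau G(v)\,dv}{2\,G(\tau)^2\varphi(t)}\Sigma^{-1}.$$

The fourth order arises because the residual in (5) acts like a kernel with three vanishing moments. The zeroth and second vanish by symmetry, and the first because the SVM optimises its own scale.

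Suppose that variable $j$ is noise, so that $\omega_j=0$, and take the $j$th coordinate vector as the first column of $\Gamma$. The Wald statistic for that variable is $(n\rho/\Lambda_{11})^{1/2}\hat\kappa_1$, in which the normalising factor may be replaced by any ratio-consistent estimate.

**Corollary 11 (Type 1 error)** *Under the assumptions of Theorem 10, the two-sided Wald test has its nominal asymptotic level if $nR_n^7\to0$. If $B_1\ne0$, this condition is also necessary, and the rejection probability tends to one when $nR_n^7\to\infty$.*

For instance, let $X_1$ and $X_2-X_1^2$ be independent standard normal variables, with $\pi$ depending on $X_1$ alone. Then $m'''+3m''\varphi'/\varphi=-6t$, so $B_1\neq0$ whenever $t\ne0$.

## 6. Interpretation of the Coefficients

Lemma 3 shows that a non-degenerate SVM determines the coefficients of the probability model, but only together with the design. Theorem 5 shows that the design can be ignored in forming ratios, for all parameter values, exactly when it is elliptical. Theorem 10 shows that ignoring it costs little when classification is easy. Hall and Li (1993) give a complementary reason for approximate agreement: in high dimensions the linearity condition nearly holds in most directions.

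Two questions are left open. For the unsmoothed hinge loss under Assumption 2, we have proved the necessity of (3) for lines, and not for subspaces of higher dimension. Theorem 10 keeps $p$ fixed, and we have not determined how its threshold changes when $p$ grows.

## Appendix A. Narrow Margins

Throughout the appendices,
$$A(x)\triangleq\int_{-\infty}^xG(v)\,dv,\qquad\bar A(x)\triangleq\int_x^\infty\{1-G(v)\}\,dv.$$
Under Assumption 2 both are positive and strictly convex, and $A(x)+\bar A(x)\ge|x|-C$. For $c>0$ and $k\le3$, let
$$r_{a,c}(v)\triangleq G(a+cv)\mathbb 1\{v<1\}-\{1-G(a+cv)\}\mathbb 1\{v>-1\},\qquad M_k(a,c)\triangleq\int_{\mathbb R}v^kr_{a,c}(v)\,dv.$$
The substitution $x=a+cv$ shows that each $M_k$ is smooth. The pair $(M_0,M_1)$ is the gradient of
$$\int_{-\infty}^1A(a+cv)\,dv+\int_{-1}^\infty\bar A(a+cv)\,dv.$$
This function is lower semicontinuous and coercive, is infinite for $c\le0$, and has a positive definite Hessian for $c>0$. Hence $M_0=M_1=0$ at a unique point $(a_0,c_0)$. Write $M_k^0=M_k(a_0,c_0)$.

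The function $r_{a_0,c_0}$ changes sign at most three times, so it cannot be orthogonal to all cubic polynomials. Thus $M_2^0$ and $M_3^0$ are not both zero. For a symmetric link,
$$(a_0,c_0)=(0,\tau),\qquad M_2^0=0,\qquad M_3^0=\tau^{-4}\nu_3(\tau).$$

**Lemma 12 (Narrow margins)** *Under Assumption 2, let $U$ and $V$ be square-integrable real variables. Suppose that near $t$ the variable $U$ has a positive density $\varphi$, and that $\varphi$ and $m(u)=\mathbb E(V\mid U=u)$ are three times continuously differentiable there. Let $\epsilon\downarrow0$ and $t_\epsilon\to t$, and put $T=(U-t_\epsilon)/\epsilon$. Let $r=r_{a,c}(T)$, where $(a,c)$ is the solution of $\mathbb Er=\mathbb E(Tr)=0$ given by Lemma 3. Then*
$$\mathbb E(Vr)=\tfrac12\epsilon^3M_2^0\,(\varphi m'')(t)+o(\epsilon^3).$$
*If $M_2^0=0$, then*
$$\mathbb E(Vr)=\tfrac16\epsilon^4M_3^0\,(\varphi m'''+3\varphi'm'')(t)+o(\epsilon^4).$$

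## Appendix B. Proofs of Main Results

### B.1 Proof of Lemma 3 (Inversion)

By convexity and (5), $f$ is a minimiser if and only if (6) holds. The left side of (6) is the gradient of
$$\gamma\mapsto\mathbb E\big[A(\mathring X^T\gamma)\mathbb 1\{f<1\}+\bar A(\mathring X^T\gamma)\mathbb 1\{f>-1\}\big].$$
This function is strictly convex. It is also coercive, being at least $\mathbb E(|\mathring X^T\gamma|\mathbb 1\{|f|<1\})-C$. It therefore has exactly one stationary point. For the linear link, (6) rearranges to (7). ■

### B.2 Proof of Theorem 4 (Necessity of linearity)

Sufficiency follows from (4). Suppose that $\mathbb R\omega$ is preserved. Let $U=\omega^TX$, let $V$ be any coordinate of $X$, and write $m(U)=\mathbb E(V\mid U)$.

Let $Q$ be the quantile function of $U$. After enlarging the probability space, $U=Q(S)$, where $S$ is uniform on $(0,1)$ and conditionally independent of $(X,Y)$ given $U$. Put $q=(1,Q)^T$ and $\mu=m\circ Q$. Both are square-integrable. Say that $\mu$ is *linear* on a set if $\mu=\ell^Tq$ almost everywhere on it, for a constant vector $\ell$. We must show that $\mu$ is linear on $(0,1)$. Integrals without limits are over $(0,1)$.

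Call $\sigma=(s_-,s_+)$ a *margin* if $0\le s_-<s_+<1$ and $Q$ is not constant on $(s_-,s_+)$. Call it *interior* if also $s_->0$. For $\gamma=(\alpha,\rho)\in\mathbb R^2$ define
$$r_\sigma(s,\gamma)\triangleq G(\gamma^Tq(s))\mathbb 1\{s<s_+\}-\{1-G(\gamma^Tq(s))\}\mathbb 1\{s>s_-\},$$
and let $W_\sigma(s)\triangleq1+\mathbb 1\{s_-<s<s_+\}$. As in Section B.1, the equation
$$\int q\,r_\sigma(\cdot,\gamma)=0\tag{9}$$
has a unique solution $\gamma(\sigma)$. This solution is continuous in $\sigma$, because it minimises a strictly convex coercive function that varies continuously with $\sigma$. We abbreviate $r_\sigma(\cdot,\gamma(\sigma))$ to $r_\sigma$.

The slope $\rho(\sigma)$ is positive. Otherwise $r_\sigma/W_\sigma$ would be non-increasing and non-constant. It would then have strictly negative covariance with $Q$ under the weight $W_\sigma$, contrary to (9).

*Step 1: reduction to an integral identity.* We claim that
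$$\int\mu\,r_\sigma=0\quad\text{for every margin }\sigma.\tag{10}$$
By continuity it suffices to treat interior margins. Let $t_-$ be the right limit of $Q$ at $s_-$ and $t_+$ its left limit at $s_+$, so that $t_-<t_+$. Let $f_0$ be the affine function of $U$ that equals $\pm1$ at $t_\pm$. Consider the model $\pi=G\{\alpha(\sigma)+\rho(\sigma)U\}$.

For any affine function $f$ of $U$,
$$L(f)\ge\mathbb E\big[\pi(1-f)\mathbb 1\{S<s_+\}+(1-\pi)(1+f)\mathbb 1\{S>s_-\}\big],$$
with equality for $f_0$. By (9), the right side does not depend on $f$. So $f_0$ minimises $L$ among affine functions of $U$. Since $\mathbb R\omega$ is preserved, it minimises $L$ among all affine functions of $X$.

As $\omega$ is separating, $X$ is almost surely constant on each of the events $\{U=t_-\}$ and $\{U=t_+\}$. There is thus an affine function $l$ such that $V-l(U)$ vanishes almost surely on both. The loss is differentiable at $f_0$ in the direction $V-l(U)$, with derivative $-\mathbb E[\{V-l(U)\}r_\sigma(S)]$. This derivative is zero, and (10) follows from (9).

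*Step 2: regularity.* For an interior margin, let $\ell(\sigma)\in\mathbb R^2$ solve the weighted least squares equation
$$\int W_\sigma\,G'(\gamma(\sigma)^Tq)\,q\,\{q^T\ell(\sigma)-\mu\}=0.\tag{11}$$
The matrix $M_\sigma\triangleq\int W_\sigma G'(\gamma(\sigma)^Tq)qq^T$ is positive definite, and $\ell(\sigma)$ is continuous. The following consequences of (10) are proved in Appendix C.

**Lemma 13 (Interpolation)** *For each fixed $s_-$, $\mu(s_+)=\ell(\sigma)^Tq(s_+)$ for almost every $s_+$ such that $\sigma$ is an interior margin. The same holds with $s_-$ and $s_+$ interchanged.*

**Lemma 14 (Propagation of linearity)** *Let $I_-$ and $I_+$ be non-empty open intervals with $\sup_{I_-}Q<\inf_{I_+}Q$. If $\mu$ is linear on $I_-\cup I_+$, it is linear on $(0,1)$.*

**Lemma 15 (Automatic analyticity)** *If $\mu$ is not linear on $(0,1)$, then $Q$ and a version of $\mu$ are real-analytic on $(0,1)$.*

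Suppose from now on that $\mu$ is not linear. By Lemma 15, $Q$ is continuous and strictly increasing.

*Step 3: a differential equation.* Choose an open interval on which $Q'>0$. On its image under $Q$, the density $\varphi=1/(Q'\circ Q^{-1})$ and the regression $m=\mu\circ Q^{-1}$ are analytic. Apply Lemma 12 at each point of the image. By (10), either $m''=0$ throughout the image or $\varphi m'''+3\varphi'm''=0$ throughout it. In both cases $\varphi^3m''$ equ a constant $K$.

In the variable $s$ this reads $(\mu'/Q')'=K(Q')^4$. Hence, for suitable $s_1$ and $K_1$,
$$\mu'(s)=Q'(s)\Big\{K_1+K\int_{s_1}^sQ'(x)^4\,dx\Big\}.$$
Both sides are analytic, so the identity holds on all of $(0,1)$. If $K=0$, then $\mu$ is linear. So $K\neq0$, the expression in braces is strictly monotone, and $m$ is strictly convex or strictly concave on the range of $Q$.

*Step 4: a one-sided margin.* Take $\sigma=(0,1/2)$. The function $r_\sigma$ is strictly increasing on $(0,1/2)$, is negative on $(1/2,1)$, and has integral zero. It is therefore positive on some $(s_2,1/2)$ and negative almost everywhere else. Moreover $s_2>0$, since otherwise $\int\{Q-Q(1/2)\}r_\sigma<0$, contrary to (9).

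Let $l$ be the affine function that agrees with $m$ at $Q(s_2)$ and $Q(1/2)$. Then $(\mu-l\circ Q)r_\sigma$ has the same strict sign almost everywhere. But its integral vanishes by (9) and (10). This contradiction completes the proof. ■

### B.3 Proofs of Theorem 5 and Corollary 6

Sufficiency follows from (4). For necessity, standardise $X$. Theorem 4 gives $\mathbb E(X\mid\omega^TX)=\omega\omega^TX$ for almost every $\omega$. We conclude as in Eaton (1986). The characteristic function $\chi$ of $X$ satisfies
$$\nabla\chi(t\omega)=i\,\mathbb E\big(Xe^{it\omega^TX}\big)\in\mathbb C\omega$$
for almost every $\omega$, and hence for all $\omega$ by continuity. Since spheres are connected for $p\ge2$, $\chi$ is constant on each of them. This proves Theorem 5.

The set in Corollary 6 is non-empty by Theorem 5, since for $\beta=0$ a constant function is optimal by Jensen's inequality. To see that it is open, let $\gamma_k\to\gamma$ with $\beta\ne0$, and suppose that each $\gamma_k$ has a minimiser with $w_k\in\mathbb R\beta_k$. The convex losses converge locally uniformly to a coercive function. The minimisers therefore have a limit point, which is a minimiser under $\gamma$ with $w\in\mathbb R\beta$.

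For the last assertion, complete the linearly independent vectors $\beta$ and $w$ to a basis, and take $\beta^TX$ and $w^TX$ as the first two features. ■

### B.4 Proof of Theorem 7 (Linear in probability model)

We use a local support theorem for the Radon transform, essentially that of Strichartz (1982).

**Lemma 16** *Let $\nu$ be a finite signed measure with compact support. Let $\mathcal O$ be an open set of vectors $\eta$ that is closed under decreasing the intercept. If $\int(\eta^T\mathring z)_+\,d\nu(z)=0$ for all $\eta\in\mathcal O$, then $\nu$ vanishes on $\{\eta^T\mathring z>0\}$ for all $\eta\in\mathcal O$.*

Take $\delta$ small enough that $1/4\le\pi\le3/4$ on the support. Write $\lambda=2\pi-1$, an affine function of $Z$, so that $\mathbb E(e\lambda)=0$. Then
$$L(f)=1-\mathbb E(\lambda f)+\mathbb E\{\pi(f-1)_+\}+\mathbb E\{(1-\pi)(-f-1)_+\}.\tag{12}$$

*(i) implies (ii).* Let $\mathcal C_\eta=\{\eta^T\mathring Z>0\}$ and $\mathcal O=\{\eta\ne0:\mathbb P(\mathcal C_\eta)<s\}$, where $s<1$. The set $\mathcal O$ is open because $Z$ has a density.

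For $\eta\in\mathcal O$, take $f=1+\epsilon\eta^T\mathring Z$, with $\epsilon>0$ so small that $f>-1$ on the support. Formula (7), applied to $Z$, gives a model $\pi_\eta$ under which $f$ is optimal among affine functions of $Z$. Its parameter is continuous in $\eta$ and has norm at most $Cs$, which is less than $\delta$ for small $s$. By (i), $f$ is optimal among all affine functions. The derivative of (12) in the direction of any component $e_k$ of $e$ therefore vanishes, which gives
$$\mathbb E(e_k\pi_\eta\mathbb 1_{\mathcal C_\eta})=0.\tag{13}$$

The function $F(\eta)=\mathbb E\{e_k(\eta^T\mathring Z)_+\}$ is continuously differentiable on $\mathcal O$. Writing $\pi_\eta=d(\eta)^T\mathring Z$, we see that (13) is the transport equation
$$d(\eta)^T\nabla F(\eta)=0.$$
The field $d$ is bounded and continuous, so $\dot\eta=-d(\eta)$ has a local solution from each point of $\mathcal O$, by Peano's theorem. Along it, $\eta^T\mathring z$ decreases at rate at least $1/4$ at every point of the support. Thus $\mathbb P(\mathcal C_\eta)$ does not increase. Also $\eta$ stays away from zero, since $\eta^T\mathring z$ is initially negative somewhere on the support.

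The solution therefore continues in $\mathcal O$ until the half-space misses the support, where $F=0$. As $F$ is constant along the solution, $F=0$ on $\mathcal O$. Lemma 16 now gives (ii).

*(ii) implies (i).* Let $f$ be optimal among affine functions of $Z$. Since $\mathbb E|f|/4\le L(f)\le L(0)=1$, we have $\mathbb E|f|\le4$.

Suppose first that $\mathbb P(|f|=1)=0$. Stationarity of (12) under rescaling of $f$ gives
$$\tfrac14\mathbb P(|f|>1)\le\mathbb E(\lambda f)\le C\delta.$$
For small $\delta$, condition (ii) applies to both $\{f>1\}$ and $\{f<-1\}$. The derivative of (12) in each direction $e_k$ is then zero, so $f$ is optimal overall.

Otherwise $f\equiv\pm1$, say $f\equiv1$. By (12), its optimality means that $\mathbb E(\pi g_+)\ge\mathbb E(\lambda g)$ for all affine functions $g$ of $Z$. We must extend this to $g=g_0(Z)+v^Te$, and by continuity we may take $g_0$ non-constant. The choice $g=-1$ shows that $0\le\mathbb E\lambda\le C\delta$. Choose $c$ so that $\mathcal C=\{g_0>c\}$ satisfies $\mathbb E(\pi\mathbb 1_{\mathcal C})=\mathbb E\lambda$. For small $\delta$ we have $\mathbb P(\mathcal C)<s$, and so
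$$\mathbb E(\pi g_+)\ge\mathbb E(\pi g\mathbb 1_{\mathcal C})=\mathbb E\{\pi(g_0-c)_+\}+c\,\mathbb E\lambda\ge\mathbb E(\lambda g_0)=\mathbb E(\lambda g).$$

*Part (b).* Standardise $X$. In both implications above, the relation between $\delta$ and $s$ depends only on the bound for $\|X\|$, and not on $\mathcal E$.

Suppose that ratios are preserved for $\|\gamma\|<\delta$. Choose $t_0$ with $0<\mathbb P(\|X\|>t_0)<s$. For $t>t_0$, the spherical gradient of $\omega\mapsto\mathbb E(\omega^TX-t)_+$ is
$$\mathbb E[(X-\omega\omega^TX)\mathbb 1\{\omega^TX>t\}],$$
which vanishes by (a). The function is therefore constant. Apply Lemma 16 to the difference between the laws of $X$ and $OX$, for any orthogonal $O$. It shows that the two laws agree on $\{\|x\|>t_0\}$.

Conversely, invariance on $\{\|x\|>t_0\}$ gives (ii) for every line, with the common value $s=\mathbb P(\omega^TX>t_0)>0$. ■

### B.5 Proof of Theorem 8 (Smooth losses)

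Sufficiency follows as in (4). Regard the residual as a function $r(v,f)$ of the true index $v$ and the fitted index $f$. It is given by (8) in case (a). In cases (b) and (c) it is $G(v)-H(f)$, with $H$ the logistic and the linear link respectively. On the relevant range, $\partial_fr<0$ and all derivatives of $r$ of positive order are bounded.

Fix $\alpha$ with $\pi_0\triangleq G(\alpha)\in(0,1)$. Let $b_0$ solve $r(\alpha,b_0)=0$, and define the constants
$$c\triangleq-\frac{\partial_vr}{\partial_fr}(\alpha,b_0),\qquad c_k(\alpha)\triangleq\frac{d^k}{du^k}r(\alpha+u,\,b_0+cu)\Big|_{u=0}.$$

*Step 1: the moments.* Consider the true index $\alpha+\rho\,\eta^TZ$ as $\rho\to0$. By the implicit function theorem, the best affine function of $Z$ is
$$f_\rho=b_0+c\rho\,\eta^TZ+O\{\rho^2(1+\|Z\|)\}.$$
If $\mathcal E$ is preserved, $f_\rho$ is the overall minimiser, so $\mathbb E\{e\,r(\alpha+\rho\,\eta^TZ,f_\rho)\}=0$.

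Suppose that $e$ is orthogonal to all polynomials in $Z$ of degree less than $k$. This holds for $k=2$ by construction. Taylor expansion about $(\alpha,b_0)$ gives
$$\frac{\rho^k}{k!}c_k(\alpha)\,\mathbb E\{e(\eta^TZ)^k\}+O(\rho^{k+1})=0.$$
If $c_k(\alpha)\ne0$ for some $\alpha$, the orthogonality extends to degree $k$, because $\eta$ is arbitrary. Granting this for every $k\ge2$, all moments of the signed measures $\mathbb E(e_j\mid Z=z)\,\mathbb P(Z\in dz)$ vanish. These measures have an exponential moment, so they are zero. This is (3).

*Step 2: non-vanishing of $c_k$.* Let $\pi_0\to0$. In case (a) put $H(f)=\Phi\{(1+f)/h\}$. Then
$$r=G(v)-H(f)+G(v)\big[H(f)-\Phi\{(f-1)/h\}\big].$$
In all cases $H(b_0)=\pi_0\{1+O(\pi_0)\}$.

For $F=G$ at $x_0=\alpha$, or $F=H$ at $x_0=b_0$, define the normalised tail
$$\tilde F(u)\triangleq F\{x_0+uF(x_0)/F'(x_0)\}/F(x_0).$$
Uniformly on compact subsets of $\mathbb C$,
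$$\tilde F(u)=\begin{cases}1+u&\text{for linear }F,\\ e^u+O(\pi_0)&\text{for logistic }F,\\ e^u\{1-u^2/(2x^2)\}+O(x^{-4})&\text{for normal }F,\end{cases}$$
where $\Phi(-x)=F(x_0)$, so that $\pi_0=o(x^{-4})$. The last line follows by expanding
$$\Phi(-x+u/x)=x^{-1}\Phi'(x)\int_{-\infty}^u\exp\{y-y^2/(2x^2)\}\,dy.$$

In the normalised variables $(u_1,u_2)$ for $(v,f)$, we have $r/\pi_0=\tilde G(u_1)-\tilde H(u_2)+O(\pi_0)$, locally uniformly on $\mathbb C^2$. The line along which $c_k$ is computed is tangent to $\{r=0\}$, so it is $u_2=\{1+O(\pi_0)\}u_1$.

In each case of the theorem, $G$ and $H$ are of two different types. Along the line, $r/\pi_0$ is therefore
$$\pm(e^u-1-u)+o(1)\qquad\text{or}\qquad\pm(2x^2)^{-1}\{u^2e^u+o(1)\}.$$
Both $e^u-1-u$ and $u^2e^u$ have non-zero derivatives at the origin of every order $k\ge2$. By Cauchy's formula, for each such $k$ we have $c_k(\alpha)\ne0$ once $\pi_0$ is small enough.

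The statement about elliptical designs follows as in Section B.3. ■

### B.6 Proofs of Theorem 10 and Corollary 11

Put $T=\rho(U-t)$ and $\xi=(1,T,\{V-m(t)\}^T)^T$. Parametrise affine functions as $\zeta^T\xi$, with $\zeta=(\zeta_0,\zeta_1,\zeta_2)$ and $\zeta_2\in\mathbb R^{p-1}$. Then $\hat\kappa=\hat\zeta_2/(\rho\hat\zeta_1)$. The density of $(T,V)$ at $(y,v)$ is $\rho^{-1}g(t+y/\rho,v)$.

*Step 1: centring.* For $\zeta_1>0$, dominated convergence shows that $\rho L(\zeta_0+\zeta_1T)$ tends to
$$\varphi(t)\int_{\mathbb R}\big[G(y)(1-\zeta_0-\zeta_1y)_++\{1-G(y)\}(1+\zeta_0+\zeta_1y)_+\big]\,dy.$$
By symmetry and the definition of $\tau$, this convex function is stationary at $(0,1/\tau)$. Its Hessian there is positive definite. So a minimiser $f_\rho=\zeta_0^\rho+\zeta_1^\rho T$ among affine functions of $T$ satisfies $(\zeta_0^\rho,\zeta_1^\rho)\to(0,1/\tau)$.

The set $\{|f_\rho|<1\}$ is thus an interval for $U$ with half-width $\epsilon\sim\tau/\rho$ and centre tending to $t$. Let $\psi=Y\xi\,\mathbb 1\{Yf_\rho<1\}$. The first two entries of $\mathbb E\psi$ vanish by optimality. Lemma 12, applied to each coordinate of $V$, gives for the remaining block
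$$\mathbb E\psi_2=\tfrac16\rho^{-4}\nu_3(\tau)(\varphi m'''+3\varphi'm'')(t)+o(\rho^{-4}).\tag{14}$$
Dominated convergence and the fourth moment of $G$ give
$$\rho\,\mathbb E(\psi_2\psi_2^T)\to2A(\tau)\varphi(t)\Sigma,\qquad\rho\,\mathbb E(\|\psi\|^2+\|\psi\|^3)\le C.\tag{15}$$

*Step 2: a quadratic approximation.* Let $N=n/\rho$ and $a=N^{-1/2}+\rho^{-3}$. For fixed $z\in\mathbb R^{p+1}$, put
$$\mathcal R=(1-Yf_\rho-aYz^T\xi)_+-(1-Yf_\rho)_++az^T\psi.$$
Then $0\le\mathcal R\le a|z^T\xi|\,\mathbb 1\{|1-Yf_\rho|\le a|z^T\xi|\}$.

Given $V=v$ and $Y=\pm1$, and for small $a$, the event in the indicator confines $T$ to within $Ca(1+\|v\|)$ of the point where $f_\rho=\pm1$. On that event, $|z^T\xi|\le C(1+\|v\|)$. Hence $\rho\,\mathbb E\mathcal R^2\le Ca^3$.

Integrating first over $T$ and then using dominated convergence in $v$, we obtain $\rho a^{-2}\mathbb E\mathcal R\to z^TDz/2$. Here, with $\xi_\pm=(1,\pm\tau,\{v-m(t)\}^T)^T$,
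$$D=\tau G(\tau)\int(\xi_+\xi_+^T+\xi_-\xi_-^T)\,g(t,v)\,dv=2\tau G(\tau)\varphi(t)\,\mathrm{diag}(1,\tau^2,\Sigma).$$
The matrix $\Sigma$ is positive definite, because $V$ has a density given $U=t$.

Consider the change in the summed empirical hinge loss from $f_\rho$ to $f_\rho+az^T\xi$, divided by $Na^2$. It is convex in $z$ and equals
$$-z^TS_n+\frac1{Na^2}\sum_{i=1}^n\mathcal R_i=-z^TS_n+\tfrac12z^TDz+o_P(1),\qquad S_n\triangleq\frac1{Na}\sum_{i=1}^n\psi_i,$$
since the second term on the left has variance at most $C/(Na)\to0$. By (14) and (15), $S_n=O_P(1)$.

For convex random functions with a pointwise expansion of this form, where $D$ is positive definite and $S_n=O_P(1)$, every minimiser is $D^{-1}S_n+o_P(1)$ (Hjort and Pollard, 1993, Basic Corollary). Therefore $\hat\zeta_1\to1/\tau$ in probability, and
$$\hat\zeta_2=\{2\tau G(\tau)\varphi(t)\Sigma\}^{-1}\frac1N\sum_{i=1}^n\psi_{2,i}+o_P(a).$$

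*Step 3: the limit.* By (15) and Lyapunov's theorem, $N^{-1/2}\sum_i(\psi_{2,i}-\mathbb E\psi_2)$ converges in distribution to $N\{0,2A(\tau)\varphi(t)\Sigma\}$. Substituting this and (14) into $\hat\kappa=\hat\zeta_2/(\rho\hat\zeta_1)$ proves Theorem 10.

The Wald statistic is consequently an asymptotically standard normal variable plus
$$(n/\rho^7)^{1/2}\{B_1\Lambda_{11}^{-1/2}+o_P(1)\}.$$
Also $\rho R_n\to2A(0)\varphi(t)>0$. Corollary 11 follows on passing to subsequences along which $n/\rho^7$ has a limit in $[0,\infty]$. ■

## Appendix C. Proofs of Auxiliary Results

### C.1 Proof of Lemma 12 (Narrow margins)

For $(a,c)$ in a compact subset of $\{c>0\}$, the fourth moment of $G$ provides an envelope $\bar r\ge|r_{a,c}|$ such that $\int(1+|v|^3)\bar r(v)\,dv<\infty$ and $v^4\bar r(v)\to0$ as $|v|\to\infty$.

Let $F(u)$ be a linear combination of $1$, $u$ and $m(u)$ with bounded coefficients. Outside a fixed neighbourhood of $t$, the contribution to $\mathbb E\{F(U)r_{a,c}(T)\}$ is $o(\epsilon^4)$. Inside it, Taylor's theorem and dominated convergence apply. Uniformly over the compact set,
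$$\epsilon^{-1}\mathbb E\{F(U)r_{a,c}(T)\}=\sum_{k=0}^3\frac{\epsilon^k}{k!}(F\varphi)^{(k)}(t_\epsilon)M_k(a,c)+o(\epsilon^3).\tag{16}$$
The choices $F=1$ and $F=u-t_\epsilon$ give, with $\varphi$ and $\varphi'$ evaluated at $t_\epsilon$,
$$\begin{aligned}\epsilon^{-1}\mathbb E\,r_{a,c}(T)&=\varphi M_0+\epsilon\varphi'M_1+O(\epsilon^2),\\ \epsilon^{-1}\mathbb E\{Tr_{a,c}(T)\}&=\varphi M_1+\epsilon\varphi'M_2+O(\epsilon^2).\end{aligned}\tag{17}$$
The left sides form the gradient of a strictly convex function of $(a,c)$. On any small circle about $(a_0,c_0)$, this gradient eventually points strictly outwards. Its zero therefore converges to $(a_0,c_0)$.

At this zero, $\mathbb E(Vr)$ is unchanged if $m$ is replaced by
$$F(u)=m(u)-m(t_\epsilon)-m'(t_\epsilon)(u-t_\epsilon).$$
Then (16) gives
$$\mathbb E(Vr)=\tfrac12\epsilon^3(\varphi m'')(t_\epsilon)M_2(a,c)+\tfrac16\epsilon^4(\varphi m'''+3\varphi'm'')(t_\epsilon)M_3(a,c)+o(\epsilon^4).$$
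This proves the first claim.

Suppose that $M_2^0=0$, and let $\Delta=\|(a,c)-(a_0,c_0)\|$. The Jacobian of $(M_0,M_1)$ is non-singular, so (17) yields
$$\Delta\lesssim|M_0|+|M_1|\lesssim\epsilon(|M_1|+|M_2|)+\epsilon^2\lesssim\epsilon\Delta+\epsilon^2.$$
Thus $\Delta=O(\epsilon^2)$ and $M_2(a,c)=O(\epsilon^2)$, which proves the second claim. ■

### C.2 Proof of Lemma 13 (Interpolation)

Near an interior margin, the left side of (9) is Lipschitz in $\sigma$, because $Q$ is locally bounded. It is continuously differentiable in $\gamma$, with a Jacobian that is locally uniformly positive definite. Hence $\gamma(\sigma)$ is locally Lipschitz.

Fix $s_-$. Almost every $s_+$ is at once a point of differentiability of $\gamma(s_-,\cdot)$, a continuity point of $Q$ and a Lebesgue point of $\mu$. At such a point let $\dot\gamma$ be the derivative, and put $G_+=G(\gamma(\sigma)^Tq(s_+))>0$. Differentiating (9) and (10), and using (11), gives
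$$G_+q(s_+)+M_\sigma\dot\gamma=0,\qquad G_+\mu(s_+)+\ell(\sigma)^TM_\sigma\dot\gamma=0.$$
Eliminating $M_\sigma\dot\gamma$ proves the claim. The argument for $s_-$ is the same, with $1-G$ in place of $G$. ■

### C.3 Proof of Lemma 14 (Propagation of linearity)

We first record a consequence of Assumption 2. Let $(\alpha,\rho)$ lie within a small complex distance $\delta$ of a real point with positive slope. For all real $u$,
$$|\mathrm{Im}(\alpha+\rho u)|\le\delta(1+|u|)\le C\delta\{1+|\mathrm{Re}(\alpha+\rho u)|\}.$$
So $G(\alpha+\rho u)$ and, by Cauchy's estimate, $G'(\alpha+\rho u)$ are holomorphic in $(\alpha,\rho)$ and bounded uniformly in $u$. Their integrals against any finite signed measure in $u$ are therefore holomorphic near each real point with $\rho>0$.

By (9), subtracting a linear function from $\mu$ does not affect (10). We may thus assume that $\mu=0$ on $I_-\cup I_+$. Every $\sigma\in I_-\times I_+$ is an interior margin, and
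$$\Psi(\gamma)\triangleq\int\mu\,r_\sigma(\cdot,\gamma)=\int\mu W_\sigma G(\gamma^Tq)-\int_{s_-}^1\mu$$
is the same function for all these $\sigma$. It vanishes at each $\gamma(\sigma)$.

The map $\sigma\mapsto\gamma(\sigma)$ is injective on $I_-\times I_+$. Indeed, if $\gamma(\sigma)=\gamma(\sigma')=\gamma$, then (9) gives
$$\int_{s_+}^{s_+'}G(\gamma^Tq)\,q+\int_{s_-}^{s_-'}\{1-G(\gamma^Tq)\}\,q=0.$$
The two terms are multiples of vectors $(1,u_+)^T$ and $(1,u_-)^T$ with $u_-<u_+$. Both must vanish, so $\sigma=\sigma'$.

By invariance of domain, the image of this continuous injection is open. The analytic function $\Psi$ therefore vanishes on all of $\{\rho>0\}$.

Letting $\alpha\to-\infty$ shows that $\int_{s_-}^1\mu=0$. Next take $\alpha=-\rho u$ and let $\rho\to\infty$. This gives $\int\mu W_\sigma\mathbb 1\{Q>u\}=0$ for all but countably many $u$. Hence $\mu W_\sigma$ integrates to zero over every set of the form $\{Q\in\mathcal J\}$, with $\mathcal J$ Borel. The sets $\{\mu>0\}$ and $\{\mu<0\}$ have this form, and $W_\sigma\ge1$. So $\mu=0$ almost everywhere. ■

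### C.4 Proof of Lemma 15 (Automatic analyticity)

Suppose that $Q$ were constant on two open intervals, with different values. Then $\mu=m\circ Q$ would be linear on their union, and hence on $(0,1)$ by Lemma 14. So $Q$ has at most one maximal interval of constancy. As $Q$ is not constant, it is strictly increasing near $0$ or near $1$. We treat the first case. The second is identical with the roles of $s_-$ and $s_+$ interchanged.

Fix $s_0\in(0,1)$, and an open interval $I$ with $\sup I<s_0$ on which $Q$ is strictly increasing. If $\ell(\cdot,s_0)$ were constant on $I$, then $\mu$ would be linear on $I$ by Lemma 13, and on $(0,1)$ by Lemma 14. There are thus $s_1,s_2\in I$ with $\ell(s_1,s_0)\ne\ell(s_2,s_0)$. For $s$ near $s_0$ and $i=1,2$, put
$$\gamma_i(s)=\gamma(s_i,s),\qquad\ell_i(s)=\ell(s_i,s),\qquad z(s)=(\gamma_1,\ell_1,\gamma_2,\ell_2)(s)\in\mathbb R^8.$$
The function $z$ is continuous. Write $z_0=z(s_0)$.

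By Lemma 13, for almost every $s$ near $s_0$, the point $(Q(s),\mu(s))$ lies on both of the lines with coefficients $\ell_1(s)$ and $\ell_2(s)$. Since $Q$ is locally bounded, the two distinct lines at $s_0$ have a common point, and so have different slopes. The intersection of the lines is therefore given by a rational function $\mathcal P$ that is holomorphic near $z_0$:
$$(Q(s),\mu(s))=\mathcal P\{z(s)\}\quad\text{for almost every }s\text{ near }s_0.\tag{18}$$

Now separate the contribution of the interval between $s_0$ and $s$ in (9) and (11). With $\sigma_i=(s_i,s_0)$, $\gamma_i=\gamma_i(s)$ and $\ell_i=\ell_i(s)$, these equations become
$$\int q\,r_{\sigma_i}(\cdot,\gamma_i)+\int_{s_0}^sq\,G(\gamma_i^Tq)=0,$$
$$\int W_{\sigma_i}G'(\gamma_i^Tq)\,q\,(q^T\ell_i-\mu)+\int_{s_0}^sG'(\gamma_i^Tq)\,q\,(q^T\ell_i-\mu)=0.$$
Substitute (18) into the integrals from $s_0$ to $s$. This gives a closed Volterra system,
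$$\mathcal A\{z(s)\}+\int_{s_0}^s\mathcal B\{z(s),z(x)\}\,dx=0.\tag{19}$$
The map $\mathcal A$ is holomorphic near $z_0$, by the first paragraph of Section C.3, and $\mathcal B$ is holomorphic near $(z_0,z_0)$. Also $\mathcal A(z_0)=0$. The Jacobian $J$ of $\mathcal A$ at $z_0$ is block triangular, with diagonal blocks $M_{\sigma_1},M_{\sigma_1},M_{\sigma_2},M_{\sigma_2}$, and so is invertible.

Solutions of (19) are the fixed points of
$$(\mathcal Ty)(s)\triangleq y(s)-J^{-1}\Big[\mathcal A\{y(s)\}+\int_{s_0}^s\mathcal B\{y(s),y(x)\}\,dx\Big].$$
Choose $\eta>0$ so that $y\mapsto y-J^{-1}\mathcal A(y)$ is $(1/4)$-Lipschitz on the closed complex ball of radius $\eta$ about $z_0$, and $\mathcal B$ is bounded and Lipschitz when both its arguments lie in this ball.

For small $\delta$, $\mathcal T$ is a contraction in the supremum norm on the continuous maps from $[s_0-\delta,s_0+\delta]$ into the ball. By the same bounds, integrating along segments, it is a contraction on the maps into the ball that are continuous on the disc $\{|s-s_0|\le\delta\}$ and holomorphic inside it.

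Take $\delta$ small enough that $z$ belongs to the first of these spaces. The holomorphic fixed point restricts to a fixed point on the interval, which by uniqueness is $z$. So $z$ is analytic near $s_0$.

By (18), $Q$ and $\mu$ agree almost everywhere near $s_0$ with analytic functions. Since $Q$ is monotone, its agreement is everywhere. As $s_0$ was arbitrary, the lemma follows. ■

### C.5 Proof of Lemma 16

Integrating $k$ times over the intercept gives $\int(\eta^T\mathring z)_+^{k+1}\,d\nu(z)=0$ on $\mathcal O$. Differentiating $k$ times in $\eta$ then shows that the compactly supported measure $(\eta^T\mathring z)_+\,d\nu(z)$ annihilates all polynomials of degree at most $k$. Since $k$ is arbitrary, this measure is zero by the Weierstrass approximation theorem. ■

## References

Shai Ben-David, David Loker, Nathan Srebro, and Karthik Sridharan. Minimizing the misclassification error rate using a surrogate convex loss. In *International Conference on Machine Learning (ICML)*, 2012.

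David R. Brillinger. A generalized linear model with "Gaussian" regressor variables. In *A Festschrift for Erich L. Lehmann*, pages 97–114. Wadsworth, 1983.

Yoosoon Chang, Joon Y. Park, and Guo Yan. Using SVM to estimate and predict binary choice models. *arXiv preprint arXiv:2601.22659*, 2026.

Corinna Cortes and Vladimir Vapnik. Support-vector networks. *Machine Learning*, 20(3):273–297, 1995.

Morris L. Eaton. A characterization of spherical distributions. *Journal of Multivariate Analysis*, 20(2):272–276, 1986.

Peter Hall and Ker-Chau Li. On almost linearity of low dimensional projections from high dimensional data. *The Annals of Statistics*, 21(2):867–889, 1993.

Nils Lid Hjort and David Pollard. Asymptotics for minimisers of convex processes. Technical report, 1993. arXiv:1107.3806.

Marek Kanter. Linear sample spaces and stable processes. *Journal of Functional Analysis*, 9(4):441–459, 1972.

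Ja-Yong Koo, Yoonkyung Lee, Yuwon Kim, and Changyi Park. A Bahadur representation of the linear support vector machine. *Journal of Machine Learning Research*, 9:1343–1368, 2008.

Bing Li, Andreas Artemiou, and Lexin Li. Principal support vector machines for linear and nonlinear sufficient dimension reduction. *The Annals of Statistics*, 39(6):3182–3210, 2011.

Ker-Chau Li and Naihua Duan. Regression analysis under link violation. *The Annals of Statistics*, 17(3):1009–1052, 1989.

Yi Lin. Support vector machines and the Bayes rule in classification. *Data Mining and Knowledge Discovery*, 6:259–275, 2002.

Philip M. Long and Rocco A. Servedio. Random classification noise defeats all convex potential boosters. *Machine Learning*, 78:287–304, 2010.

Paul A. Ruud. Sufficient conditions for the consistency of maximum likelihood estimation despite misspecification of distribution in multinomial discrete choice models. *Econometrica*, 51(1):225–228, 1983.

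Jakub Rybak, Heather Battey, and Wen-Xin Zhou. On inference for the support vector machine. *Journal of Machine Learning Research*, 26:1–54, 2025.

Robert S. Strichartz. Radon inversion: variations on a theme. *The American Mathematical Monthly*, 89(6):377–384, 1982.

Xiaozhou Wang, Zhuoyi Yang, Xi Chen, and Weidong Liu. Distributed inference for linear support vector machine. *Journal of Machine Learning Research*, 20, 2019.

Shuya Zhou, Junwen Xia, and Jingxiao Zhang. Statistical inference for smoothed support vector machines in high dimensions: from offline to online data. *arXiv preprint arXiv:2605.15911*, 2026.
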